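# Natural Effects with Hidden Recanting Witnesses: Identification from a Replicated Baseline Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects are generally not identified when treatment affects a confounder of the mediator and the outcome. When this recanting witness is hidden, proximal methods have so far recovered only substitute estimands. We show that the natural effects can be recovered by measuring one noisy baseline proxy more than once, without restricting the joint law of the potential values of the witness. We first give conditions under which hiding the witness does not enlarge the identified set. Two baseline measurements then give explicit bounds that do not widen with measurement noise. These bounds collapse to a point under a condition determined by the observed law, so a cross-world independence that is usually assumed can instead be checked. We also give a necessary and sufficient condition for point identification, and sharp bounds for categorical data. Finally, for a categorical witness that is stable under control, the shortest uniformly valid confidence interval has length of order $1$, $n^{-1/4}$ and $n^{-1/2}$ with one, two and three baseline measurements, respectively.

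## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable (Robins and Greenland, 1992; Pearl, 2001). Let $A$ be a binary treatment, $M_2$ a mediator and $Y$ an outcome. Write $Y(j,a)$ for the outcome when the mediator is set to $j$ and the treatment to $a$. With $\theta=E[Y(M_2(0),1)]$,

$$
E[Y(1)-Y(0)]=\underbrace{E[Y(1)]-\theta}_{\text{natural indirect effect (NIE)}}+\underbrace{\theta-E[Y(0)]}_{\text{natural direct effect (NDE)}}. \tag{1.1}
$$

Suppose that treatment also affects a variable $M_1$ that confounds $M_2$ and $Y$. Then $\theta$ depends on the joint law of $M_1(0)$ and $M_1(1)$, and no unit reveals both. Such a variable is a recanting witness (Avin et al., 2005).

For an observed witness, $\theta$ can be identified by assuming independence, determinism or monotonicity between its potential values, or by excluding interactions (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014). Without such restrictions, the best available results are the bounds of Miles et al. (2017) and the optimal transport bounds of Levis and Bonvini (2026).

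Witnesses are often unmeasured. Building on proximal causal inference (Miao et al., 2018; Cui et al., 2024), Wu, Bai and Cui (2026) use two proxies of a hidden witness to identify the effect along $A\to M_2\to Y$. Zhang, Shan and Li (2026) identify randomized interventional effects. Neither obtains (1.1). The first estimand omits the path $A\to M_1\to M_2\to Y$, and the second can be nonzero when no individual has an indirect effect (Miles, 2023).

In this paper we return to (1.1). Our starting point is the hidden common cause $U$ of witness and outcome that Wu, Bai and Cui allow but do not use. Since $U$ precedes treatment, it is the same in both worlds. Let $V_1,V_2$ be independent measurements of it by the same procedure, and let $\eta$ be their unit-specific distribution. Then

$$
\operatorname{Cov}\{f(V_1),f(V_2)\mid M_1(0)\}=\operatorname{Var}\Big\{\int f\,d\eta\;\Big|\;M_1(0)\Big\}. \tag{1.2}
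$$

The left side concerns only the control arm. The right side limits what the measurements can say about the treated world beyond what $M_1(0)$ says. A single-world quantity therefore controls a cross-world one. We develop this into identification results, sharp bounds and optimal confidence intervals. The results improve on existing bounds even when the witness is observed.

Baseline variables have been used to link potential outcomes before. Carneiro et al. (2003) assume that measured factors explain all dependence between potential outcomes. Ding et al. (2011), Jiang and Ding (2021) and Shingaki and Kuroki (2021) assume exclusion restrictions given response types. Dukes et al. (2023) assume that the hidden confounder precedes treatment. To our knowledge, replication has not been used to verify such a link, and the cost of verifying it has not been determined. Replicates as a correction for attenuation go back to Spearman (1904). Their ability to determine a mixing distribution is studied by Lindsay (1989) and Vandermeulen and Scott (2019).

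Section 2 sets out the model. Section 3 treats identification and Section 4 treats inference. Section 5 gives an example and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We condition on baseline covariates $X$ throughout and omit them. Variables take values in standard Borel spaces, and $Y$ is real. As shorthand, $M_2(a)=M_2(M_1(a),a)$ and $Y(j,a)=Y(j,M_1(a),a)$, the latter being jointly measurable in $j$ and the unit. Consistency means $M_1=M_1(A)$, $M_2=M_2(A)$ and $Y=Y(M_2,A)$.

We observe $(A,W,Z,O)$, where $O=(V_{1:R},M_2,Y)$. Here $W$ and $Z$ are follow-up proxies of the hidden witness, and $V_{1:R}=(V_1,\dots,V_R)$ are baseline measurements. The *type* of a unit is

$$
T=\big(\eta,\;M_1(0),\;M_1(1),\;Y(\cdot,\cdot)\big).
$$

The joint law of the components of $T$ is unrestricted.

**Assumption 2.1 (Structural model).**

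1. $A\perp\!\!\!\perp T$ and $0<P(A=1)<1$.
2. Given $(T,A)$, the variables $V_1,\dots,V_R$, $W$, $Z$ and the pair $(M_2(0),M_2(1))$ are mutually independent. Each $V_r$ has law $\eta$. The laws of $W$ and $Z$ depend only on $(A,M_1)$. Each $M_2(a)$ has a density $p_a(\cdot\mid M_1(a))>0$ with respect to a $\sigma$-finite measure $\nu$.
3. With $Y_j=Y(j,1)$ and $\pi_j=p_0(j\mid M_1(0))$, we have $\int\|Y_j\|_2\|\pi_j\|_2\,\nu(dj)<\infty$.

Parts 1 and 2 hold in the independent-errors model with arrows

$$
A\to M_1,M_2,Y,W,Z;\qquad M_1\to M_2,Y,W,Z;\qquad M_2\to Y;\qquad U\to M_1,Y,V_r,
$$

provided the $V_r$ are identically distributed given $U$. Relative to the graph of Wu, Bai and Cui, we add the $V_r$, allow $A\to W$ and exclude $W\to Y$.

**Remark 2.1.** The investigator can enforce that the $V_r$ are independent draws from $\eta$. It suffices to sample, with replacement, items from a question bank, days from a diary or raters from a panel.

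### 2.2 Identification with an observed recanting witness

Under Assumption 2.1,

$$
\theta=\int E[Y_j\,\pi_j]\,\nu(dj). \tag{2.1}
$$

If $M_1$ is observed, the treated arm gives the law of $(V_{1:R},M_1(1),Y_j)$ for almost every $j$. The control arm gives the law of $(V_{1:R},M_1(0))$ and the function $p_0$. The two factors in (2.1) are still never seen together. We call $\pi$ the *mediator score*.

## 3 Identification with hidden recanting witnesses

### 3.1 Identification within each world

**Assumption 3.1 (Follow-up proxies).**

1. For $a=0,1$ and square-integrable $g$, each of $E[g(M_1)\mid W,A=a]=0$ and $E[g(M_1)\mid Z,A=a]=0$ implies $g(M_1)=0$ almost surely given $A=a$.
2. Either $W$ and $Z$ have the same law given $(M_1,A)$, or $M_1$ takes finitely many values.

One alternative in part 2 is fixed in advance. The first allows a witness of any dimension. No bridge function is assumed to exist, and the states of the witness need not have distinct effects.

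A *model* is a specification satisfying Assumptions 2.1 and 3.1. The *identified set* is the range of $\theta$ over models with the true observed law. Define the random probability measure

$$
\Lambda_a=P\{O\in\cdot\mid M_1=m,A=a\}\big|_{m=M_1(a)}.
$$

**Proposition 3.1.** The observed law determines the law of $\Lambda_0$ and the law of $\Lambda_1$.

The use of multiplication operators in the proof follows Hu and Schennach (2008), Kuroki and Pearl (2014) and Bonhomme et al. (2016). Mazaheri et al. (2025) identify latent moments in finite mixtures by a related device. Our proof is self-contained and inverts no operator.

Call a model *compatible* if it gives $(A,M_1,W,Z,O)$, including the witness, its true law.

**Theorem 3.1 (Hiding the witness loses no identifying information).** The identified set equals the range of $\theta$ over compatible models. It is therefore the same as if $M_1$ were observed.

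### 3.2 Replicate-based identification

Let $R\ge2$. Let $\mathcal L$ be the $L^2$ closure of the variables $\int f\,d\eta$, for bounded $f$. These variables are hidden, but their inner products $E[f(V_1)g(V_2)]$ are observable. Using the observed law alone, we can therefore choose bounded $f_1,f_2,\dots$ such that the $\int f_i\,d\eta$ form an orthonormal basis of $\mathcal L$. Define

$$
\theta_{\rm rep}=\int\sum_iE[f_i(V_1)Y_j]\,E[f_i(V_1)\pi_j]\,\nu(dj),
$$

$$
\sigma_j^2=E[Y_j^2]-\sum_iE[f_i(V_1)Y_j]^2,\qquad
\delta_j^2=E[\pi_j^2]-\sum_iE[f_i(V_1)\pi_j]^2 .
$$

**Theorem 3.2 (Replicate bounds).** The observed law determines $\theta_{\rm rep}$, and it determines $\sigma_j$ and $\delta_j$ for almost every $j$. In every model,

$$
|\theta-\theta_{\rm rep}|\le\int\sigma_j\,\delta_j\,\nu(dj). \tag{3.1}
$$

In particular, the NDE and NIE are identified whenever $\delta_j=0$ for almost every $j$.

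The interval depends on the measurement procedure only through $\mathcal L$. For example, it is unchanged if each $V_r$ is independently replaced by pure noise with any probability $t<1$.

No completeness condition is imposed on $V$. The quantity $\delta_j$ is the distance from the mediator score to the space spanned by the *error-free* baseline measurements, and its value can be read from the observed law.

**Corollary 3.1 (A checkable cross-world independence).** Whether

$$
V_1\perp\!\!\!\perp V_2\mid M_1,\,A=0 \tag{3.2}
$$

holds is determined by the observed law. If it holds, then

$$
V_{1:R}\perp\!\!\!\perp\{M_1(1),Y(\cdot,1)\}\mid M_1(0).
$$

If also $V_1$ is complete for $M_1$ given $A=0$, in the sense of Assumption 3.1(1), then $\delta_j=0$ for almost every $j$, and so $\theta=\theta_{\rm rep}$.

The leading case is a trait that is measured with error at baseline and stays fixed under control. Treatment may change it in an arbitrary random way. The analyst need not assume that this case holds, because (3.1) remains valid when it fails.

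**Remark 3.1 (Bridge functions).** Let the mediator be discrete, with $\nu$ the counting measure. In Theorem 3.2, Assumption 3.1(2) can be replaced by the existence of square-integrable solutions to

$$
E[g_j(W)\mid Z,A=0]=P(M_2=j\mid Z,A=0),\qquad E[I(M_2=j)q_j(Z)\mid W,A=1]=1 .
$$

Indeed, completeness gives $E[g_j(W)\mid M_1,A=0]=\pi_j$ and $p_1(j\mid M_1)\,E[q_j(Z)\mid M_1,A=1]=1$. Hence, for bounded $\phi$,

$$
E[\pi_j^2]=E[g_j(W)I(M_2=j)\mid A=0],\qquad
E[\phi(V_1,Y_j)]=E[\phi(V_1,Y)I(M_2=j)q_j(Z)\mid A=1].
$$

The remaining ingredient is $E[f(V_1)\pi_j]=E[f(V_1)I(M_2=j)\mid A=0]$. This covers continuous witnesses with two different proxies.

### 3.3 A necessary and sufficient condition, and sharp bounds

Call $\Xi=(\eta,M_1(0),M_1(1))$ the *core* of a unit. The next condition concerns only the true model.

**Assumption 3.2 (Outcome noise).** $Y$ is bounded. There are $s\in(0,1)$ and a nondegenerate law $\lambda$ such that $P(Y_j\in\cdot\mid\Xi)\ge s\lambda$ for all $j$.

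For a binary outcome, this says that the risks are bounded away from zero and one. In the next theorem we normalize $\nu$, without loss of generality, to be a probability measure.

**Theorem 3.3 (Exact criterion).** Let $R\ge1$ and let Assumption 3.2 hold. Then $\theta$ is identified if and only if, in every compatible model, there are bounded measurable functions $b_n$ with

$$
\int E\Big|\pi_j-E\big[b_n(V_{1:R},M_1(1),j)\mid T\big]\Big|\,\nu(dj)\longrightarrow0 . \tag{3.3}
$$

Thus the only route to identification is to reproduce the mediator score from variables available in the treated world. The condition $\delta=0$ forces (3.3) in all compatible models at once. A single noisy measurement cannot do so.

**Corollary 3.2 (One measurement is not enough).** Let $R=1$ and let Assumption 3.2 hold. Suppose that $V_1$ has a strictly positive density given $M_1(0)$ with respect to a fixed $\sigma$-finite measure. If the witness affects the law of the mediator under control, then $\theta$ is not identified.

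A vector of ordinary covariates counts as one measurement. The gain in Theorem 3.2 therefore comes from knowing that the measurements are replicates.

We next give the whole identified set for categorical data. Let all variables take finitely many values, let $R=2$, and let $V_1$ have $d$ categories. Label the witness states in arm $a$ by the values of $\Lambda_a$. A *response pattern* $\omega$ consists of two labels $m_0,m_1$ and outcome values $y_{j,a}$. A matrix is *completely positive* if it is a finite sum of matrices $xx^\top$ with $x\ge0$.

**Proposition 3.2 (Sharp bounds).** The identified set is the range of

$$
\sum_\omega(\mathbf 1^\top\Gamma_\omega\mathbf 1)\sum_jp_0(j\mid m_0)\,y_{j,1}
$$

over completely positive $d\times d$ matrices $\Gamma_\omega$ that satisfy, for all $a,j,m,y,v,v'$,

$$
\sum_{\omega:\;m_a=m,\;y_{j,a}=y}\Gamma_\omega(v,v')=P\{V_1=v,V_2=v',\Lambda_a=m,Y(j,a)=y\}.
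$$

The observed law determines the right-hand sides and the probabilities $p_0(j\mid m_0)$.

For $d\le4$, a symmetric matrix is completely positive exactly when it is positive semidefinite with nonnegative entries (Maxfield and Minc, 1962). The sharp bounds then solve a semidefinite program. For larger $d$, that program gives outer bounds. Keeping only entrywise nonnegativity treats $(V_1,V_2)$ as ordinary covariates. Similar matrix marginal problems arise for joint measurements in quantum theory (Haapasalo et al., 2014).

Further replicates can remove the measurement noise entirely, even when $\theta$ is only partially identified. The next result adapts the four-observation theorem of Vandermeulen and Scott (2019).

**Proposition 3.3.** Let $V_1$ be categorical, and suppose that in the true model $\eta$ takes finitely many linearly independent values. If $R\ge4$, the identified set is the same as if both $M_1$ and $\eta$ were observed.

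## 4 Inference

### 4.1 A uniformly valid confidence interval

Let $V_1,W,Z,M_2$ be categorical, let $Y\in[0,1]$, and consider $n$ independent units. Let $\mathcal M_k$ be the class of models with at most $k$ witness states in each arm. This class imposes neither (3.2) nor Assumption 3.2.

Let $\beta\in\mathbb R^N$ collect the means of $I(C)$ and $Y\,I(C)$, where $C$ ranges over the cells of $(A,W,Z,V_{1:R},M_2)$. Let $\hat\beta$ be its sample version. Define $C_n$ as the smallest closed interval containing

$$
\Big\{\theta(\mathsf M):\ \mathsf M\in\mathcal M_k,\ \|\beta(\mathsf M)-\hat\beta\|_\infty<\epsilon_n\Big\},
\qquad \epsilon_n=\sqrt{\frac{\log(2N/\alpha)}{2n}} .
$$

By Hoeffding's inequality, $C_n$ has coverage at least $1-\alpha$ throughout $\mathcal M_k$, for every $n$.

### 4.2 Optimal length

**Assumption 4.1 (A witness that is stable under control).** The true model $\mathsf M^*\in\mathcal M_k$ satisfies Assumption 3.2 and the following conditions.

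1. All $k^2$ pairs $(M_1(0),M_1(1))$ have positive probability.
2. $\eta=x_{M_1(0)}$ for linearly independent, strictly positive probability vectors $x_1,\dots,x_k$.
3. $p_0(\cdot\mid m)$ is not the same for all $m$.

Fix $\alpha\in(0,1/2)$. Let $\Delta_n(R)$ be the infimum of the expected length at $\mathsf M^*$, over all intervals with coverage at least $1-\alpha$ throughout $\mathcal M_k$.

**Theorem 4.1 (One, two and three measurements).** Under Assumption 4.1,

$$
\Delta_n(1)\asymp1,\qquad \Delta_n(2)\asymp n^{-1/4},\qquad \Delta_n(R)\asymp n^{-1/2}\quad\text{for each fixed }R\ge3 .
$$

The interval $C_n$ attains these orders without knowledge of $\mathsf M^*$. The lower bounds hold even if $M_1$ is observed.

**Remark 4.1.** With two measurements, a violation of the cross-world independence of size $\epsilon$ can move $\theta$ by order $\epsilon$. By (1.2), it moves the control-arm law only by order $\epsilon^2$. A third measurement permits a cubic weight whose derivative vanishes at the true states, and this makes the bias quadratic as well.

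## 5 An example

Let $L$, $\zeta$ and all errors $e$ below be independent standard normal variables, and set

$$
M_1(0)=L,\qquad M_1(1)=0.6L+0.8\zeta,\qquad V_r=L+\tau e_r,
$$

$$
W=M_1+e_W,\qquad Z=M_1+e_Z,\qquad M_2=M_1-0.2A+e_M,\qquad Y=(1+M_1)M_2+e_Y .
$$

Then $E[Y(1)]=0.8$ and $\theta=0.6$, so the NIE is $0.2$. The path-specific effect of Wu, Bai and Cui and the interventional indirect effect both equal $-0.2$. Corollary 3.1 identifies the NIE for every finite $\tau$.

For comparison, suppose that $M_1$ is observed, that witness–outcome confounding is excluded, and that $(V_1,V_2)$ are used as covariates. Put $\rho=2/(2+\tau^2)$. Maximizing and minimizing the conditional covariance of the two Gaussian witness values gives the optimal transport bounds

$$
\theta\in0.6\rho\pm\sqrt{(1-\rho)(1-0.36\rho)} .
$$

**Table 5.1.** Identified sets for the NIE, computed from the formulas above.

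| $\tau^2$ | Witness observed, $(V_1,V_2)$ as covariates | Witness hidden, $(V_1,V_2)$ as replicates |
|---|---|---|
| 0.5 | $[-0.06,\ 0.70]$ | $\{0.2\}$ |
| 2 | $[-0.14,\ 1.14]$ | $\{0.2\}$ |
| 8 | $[-0.18,\ 1.54]$ | $\{0.2\}$ |

The example also shows that the gain from a third measurement can fail for a continuous witness. Replace $M_1(0)$ by $L\cos\epsilon+\zeta\sin\epsilon$. The treated arm is unchanged. The nonsingular covariance matrix of $(V_{1:R},M_1(0))$ changes by $O(\epsilon^2)$, while $\theta$ becomes $0.6\cos\epsilon+0.8\sin\epsilon$. The two-point argument of Section S.6 then gives an $n^{-1/4}$ lower bound for every fixed $R$.

## 6 Discussion

A hidden recanting witness poses two problems: confounding within each world, and unknown dependence between worlds. Follow-up proxies address the first. Replicated baseline proxies address the second, and also reveal how much of it remains. For a categorical witness, three baseline measurements can give inference of parametric order without assuming the cross-world link.

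Several limitations remain. Completeness of the follow-up proxies and independence of the mediator's error are still assumptions. Point identification holds only at laws satisfying Theorem 3.3; elsewhere the results give bounds. The closed-form interval (3.1) need not be sharp. Measurement noise does not affect that interval, but it does affect the constants in Theorem 4.1. Finally, we have not developed efficient estimators for continuous covariates or witnesses.

## Supplementary Material

### S.1 Proof of Proposition 3.1

Fix $a$ and let $\mathcal K=L^2(P_{M_1\mid A=a})$. Conditionally on $A=a$, and for bounded functions $f,g,\phi$, put

$$
w_f=E[f(W)\mid M_1],\qquad z_g=E[g(Z)\mid M_1].
$$

Let $D_\phi$ be multiplication by $\Lambda_a\phi=E[\phi(O)\mid M_1]$. By completeness, both $\{w_f\}$ and $\{z_g\}$ are dense in $\mathcal K$. By conditional independence,

$$
\langle w_f,D_\phi z_g\rangle=E[f(W)\phi(O)g(Z)\mid A=a]. \tag{S.1}
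$$

Take a second model with the same observed law, and mark its objects with primes. If $z_g=0$, then (S.1) gives $\langle w'_f,z'_g\rangle=0$ for all $f$, so $z'_g=0$. Hence $Sz_g=z'_g$ defines a linear map on a dense subspace of $\mathcal K$.

This map is bounded. For a finite witness, $\mathcal K$ is finite-dimensional. For identically distributed proxies,

$$
\|z_g\|^2=E[g(W)g(Z)\mid A=a]=\|z'_g\|^2 .
$$

Extend $S$ to $\mathcal K$ by continuity. Equation (S.1) with $\phi=1$ gives $\langle w'_f,Su\rangle=\langle w_f,u\rangle$ for every $u\in\mathcal K$. Taking $u=D_\phi z_g$ and using (S.1) again,

$$
\langle w'_f,SD_\phi z_g\rangle=\langle w'_f,D'_\phi Sz_g\rangle .
$$

By density, $SD_\phi=D'_\phi S$. Since $S1=1$ and $\langle1,Su\rangle=\langle1,u\rangle$,

$$
E\prod_{i=1}^r\Lambda_a\phi_i=\langle1,D_{\phi_1}\cdots D_{\phi_r}1\rangle=\langle1,D'_{\phi_1}\cdots D'_{\phi_r}1\rangle=E\prod_{i=1}^r\Lambda'_a\phi_i .
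$$These variables are bounded, so their moments determine their joint laws. Those joint laws determine the law of the random measure. $\square$

### S.2 Proof of Theorem 3.1

Every compatible model has the true observed law. Conversely, let $\mathsf M'$ be any model with that observed law. By Proposition 3.1, $\Lambda'_a$ has the law of $\Lambda_a$.

Keep the treatment, $\eta$, the baseline measurements, and all potential mediators and outcomes of $\mathsf M'$. This preserves $\theta(\mathsf M')$. Using independent randomization, draw a new witness $M''_1(a)$ from the true conditional law of $M_1(a)$ given $\Lambda_a$, evaluated at $\Lambda'_a$. Then draw $W$ and $Z$ from their true kernels.

The new witness has the true marginal law, and $\Lambda_a(M''_1(a))=\Lambda'_a$ almost surely. The mediator kernel is a marginal of this measure. So the retained mediator has conditional density $p_a(\cdot\mid M''_1(a))$, and Assumption 2.1 holds.

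Given $M''_1(a)$ and $A=a$, the law of $O$ is its law given $\Lambda'_a$. That law is $\Lambda'_a=\Lambda_a(M''_1(a))$. The new model is therefore compatible. $\square$

We record two facts for later use. Given $M_1(a)=m$, Assumption 2.1 yields

$$
\Lambda_a(dv,dj,dy)=p_a(j\mid m)\,\nu(dj)\;P\{V_{1:R}\in dv,\,Y(j,a)\in dy\mid M_1(a)=m\}. \tag{S.2}
$$

**Fact 1.** Since $p_a>0$, a model is compatible exactly when it meets two requirements. It uses the true law of $A$ and the true kernels for $W,Z,M_2$. It also gives $(V_{1:R},M_1(a),Y(j,a))$ its true law, for both $a$ and almost every $j$. In particular, mixtures of compatible models are compatible.

**Fact 2.** These laws and $\theta$ depend on the law of the type only through the law of the core and the separate conditional laws of each $Y(j,a)$ given the core. Any measurable family of such conditional laws can be realized by quantile transforms of an auxiliary uniform variable.

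### S.3 Proofs of Theorem 3.2 and Corollary 3.1

Apply Gram–Schmidt, for the form $E[f(V_1)g(V_2)]$, to the indicators of a countable generating algebra, discarding null elements. Since $\|\int f\,d\eta\|_2\le\|f(V_1)\|_2$, the resulting variables $F_i=\int f_i\,d\eta$ are an orthonormal basis of $\mathcal L$ in every model with the observed law.

By (S.2), the law of $\Lambda_1$ determines the law of $(V_1,Y_j)$ for almost every $j$. The score $\pi$ is the density of a marginal of $\Lambda_0$. Hence the law of $\Lambda_0$ determines $E[\pi_j^2]$ and $E[f_i(V_1)\pi_j]$ for almost every $j$. Proposition 3.1 now identifies all the quantities in the theorem.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Both $Y_j$ and $\pi_j$ are functions of $T$, so

$$
E[f_i(V_1)Y_j]=E[F_iY_j],\qquad E[f_i(V_1)\pi_j]=E[F_i\pi_j].
$$

By Parseval's identity, $\sigma_j=\|Y_j-\Pi Y_j\|_2$ and $\delta_j=\|\pi_j-\Pi\pi_j\|_2$. Together with (2.1), it also gives

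$$
\theta-\theta_{\rm rep}=\int E[(Y_j-\Pi Y_j)(\pi_j-\Pi\pi_j)]\,\nu(dj).
$$

The integrals converge absolutely by Assumption 2.1(3). The Cauchy–Schwarz inequality proves (3.1).

These expressions involve the measurements only through $\Pi$. Replacing $\eta$ by $(1-t)\eta+t\eta_0$, for a fixed law $\eta_0$, leaves $\mathcal L$ unchanged because $\mathcal L$ contains the constants. This proves the theorem.

Condition (3.2) says that the $(V_1,V_2)$ marginal of $\Lambda_0$ is almost surely a product measure. Whether this holds is determined by Proposition 3.1. If it does, apply (1.2) to a countable generating algebra. This shows that $\eta$ is almost surely a function of $M_1(0)$, which gives the stated independence.

In that case $\int f\,d\eta=E[f(V_1)\mid M_1(0)]$. Under completeness these functions are dense in $L^2(M_1(0))$. Thus $\pi_j\in\mathcal L$ for almost every $j$. $\square$

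### S.4 Proofs of Theorem 3.3 and Corollary 3.2

The argument uses $L^1$ separation, as in Douglas (1964).

*Sufficiency.* Take two compatible models. Their equal mixture is compatible, so some sequence $b_n$ satisfies (3.3) in the mixture. The conditional expectation in (3.3) is

$$
\int b_n(v,M_1(1),j)\,\eta^{\otimes R}(dv),
$$

which is the same function of the core in every model. Hence the same sequence works in both components. Since $Y$ is bounded, in each component

$$
\theta=\lim_n\int E[Y_j\,b_n(V_{1:R},M_1(1),j)]\,\nu(dj).
$$

By Fact 1, the right side is the same in both. Theorem 3.1 gives identification.

*Necessity.* Suppose that (3.3) fails in a compatible model $\mathsf M'$. By the Hahn–Banach theorem, there is a function $r(j,\Xi)$ with $|r|\le1$ such that, under $\mathsf M'$,

$$
\int E[r\,b(V_{1:R},M_1(1),j)]\,\nu(dj)=0\ \text{ for all bounded }b,
\qquad \int E[r\,\pi_j]\,\nu(dj)\ne0 . \tag{S.3}
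$$

Let $K_j$ be the true conditional law of $Y_j$ given the core. Set $g(y)=c\,(y-\int y\,d\lambda)$, where $c>0$ is small enough that $|g|\le1$ on the support of $\lambda$. For $t\in\{0,1\}$, define a model as follows.

- With probability $1-s$, draw the core from the true model and give $Y_j$ the law $(K_j-s\lambda)/(1-s)$.
- With probability $s$, draw the core from $\mathsf M'$ and give $Y_j$ the law $\{1+t\,r(j,\Xi)g(y)\}\lambda(dy)$.

In each component, draw $Y(j,0)$ from its conditional law in the model that supplied the core.

The two cores give $(V_{1:R},M_1(1))$ the same law. So, at $t=0$, the terms involving $\lambda$ cancel in the law of $(V_{1:R},M_1(1),Y_j)$. By (S.3), passing to $t=1$ leaves that law unchanged for almost every $j$. The control-arm laws are mixtures of identical laws. Both models are therefore compatible. Their values of $\theta$ differ by

$$
s\int y\,g(y)\,\lambda(dy)\int E_{\mathsf M'}[r\,\pi_j]\,\nu(dj)\ne0 .
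$$

This proves the theorem.

For the corollary, draw $V_1$ from its true law and set $\eta$ equal to the point mass at $V_1$. Draw the two witness values independently given $V_1$, from their true conditional laws. Draw each $Y(j,a)$ from its true law given $(V_1,M_1(a))$. By Fact 1, this model is compatible.

If (3.3) held in it, $\pi_j$ would be a function of $(V_1,M_1(1))$ for almost every $j$. By conditional independence, it would be a function of $V_1$ alone. Strict positivity makes the law of $(V_1,M_1(0))$ equivalent to the product of its marginals. A function of $M_1(0)$ that equals a function of $V_1$ must then be constant. This contradicts the assumption that the witness affects the mediator. $\square$

### S.5 Proofs of Propositions 3.2 and 3.3

*Proposition 3.2.* The inputs of the program are identified by (S.2) and Proposition 3.1. A compatible model gives the feasible matrices $\Gamma_\omega=E[\eta\eta^\top I(\omega)]$, which lie in the closed convex cone of completely positive matrices. The objective then equals (2.1).

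Conversely, write each feasible matrix as $\Gamma_\omega=\sum_ix_{\omega i}x_{\omega i}^\top$, with nonzero $x_{\omega i}\ge0$. Assign probability $(\mathbf 1^\top x_{\omega i})^2$ to the pattern $\omega$ together with $\eta=x_{\omega i}/\mathbf 1^\top x_{\omega i}$. The constraints make these probabilities sum to one. Draw each witness from its true law given its label. By (S.2) and Fact 1, the resulting model is compatible, and its value of $\theta$ is the objective. $\square$

*Proposition 3.3.* Let the columns of $H$ be the true values of $\eta$. Put $H^+=(H^\top H)^{-1}H^\top$ and $\ell=H^+\eta$. The nonnegative polynomial

$$
\|\eta-H\ell\|^2+\sum_i\ell_i^2(1-\ell_i)^2
$$

has degree four in $\eta$. Its mean is therefore determined by the law of $V_{1:4}$, and equals zero in every compatible model.

In every such model, $\eta=H\ell$ and each $\ell_i\in\{0,1\}$. Also $\sum_i\ell_i=\mathbf 1^\top\eta=1$. So $\ell_i$ is the indicator that $\eta$ equals the $i$th column of $H$. This indicator is linear in $\eta$. Hence the law of $(V_1,M_1(a),Y(j,a))$ determines the law of $(\eta,M_1(a),Y(j,a))$. All compatible models thus agree on the law of the data augmented by $M_1$ and $\eta$. Theorem 3.1 completes the proof. $\square$

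### S.6 Proof of Theorem 4.1

Take $\nu$ to be the counting measure. Constants may depend on $\mathsf M^*$, $R$ and $\alpha$. Write $\beta^*$ and $\theta^*$ for the true values.

**Step 1: stability within each arm.** Call a quantity *regular* if it equals a fixed smooth function of $\beta$ for all models in $\mathcal M_k$ with $\beta$ near $\beta^*$.

In each arm, completeness lets us choose functions $f_1=1,f_2,\dots,f_k$ and $g_1=1,g_2,\dots,g_k$ such that

$$
\mathsf W=\big(E[f_i(W)\mid m,a]\big)_{i,m},\qquad \mathsf Z=\big(E[g_i(Z)\mid m,a]\big)_{i,m}
$$

are invertible at $\mathsf M^*$. In any model, the observable matrix $P_\phi=(E[f_i(W)\phi(O)g_l(Z)\mid A=a])_{i,l}$ factors as

$$
P_\phi=\mathsf W\operatorname{diag}\big\{P(m\mid a)\,E[\phi(O)\mid m,a]\big\}\,\mathsf Z^\top .
$$

Write $I_j=I(M_2=j)$. Near $\beta^*$, the matrices $P_1$ and $P_{I_j}$ are invertible. So the model has exactly $k$ states, and $\mathsf W$ and $\mathsf Z$ are invertible.

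In the treated arm, the factorization gives

$$
E[Y_jf(V_{1:R})]=\big(P_{YfI_j}\,P_{I_j}^{-1}P_1\big)_{11}.
$$

This quantity is therefore regular.

In the control arm, choose $\phi_0(V_1)$ with distinct means under $x_1,\dots,x_k$. Near $\beta^*$, the matrix $P_{\phi_0}P_1^{-1}$ has simple eigenvalues. Its spectral projections $\Pi_m$ then depend smoothly on $\beta$. Label the states by these eigenvalues. Then

$$
E[\phi(O)\mid m,A=0]=\operatorname{tr}(\Pi_mP_\phi P_1^{-1}).
$$

In particular, $p_0(j\mid m)$ is regular. So is the matrix $H$ whose $m$th column is the law of $V_1$ given $M_1(0)=m$. Near $\beta^*$, this matrix has full column rank.

**Step 2: upper bounds.** Let $R\ge2$. Put $\ell=H^+\eta$, and let $e_m$ be the $m$th unit vector. Since $E[\ell\mid M_1(0)]=e_{M_1(0)}$,

$$
\kappa:=E\|\ell-e_{M_1(0)}\|^2=\operatorname{tr}\{H^+E[\eta\eta^\top]H^{+\top}\}-1 .
$$

The matrix $E[\eta\eta^\top]$ is the law of $(V_1,V_2)$. Thus $\kappa$ is regular. It vanishes at $\mathsf M^*$, so $\kappa\le C\|\beta-\beta^*\|$.

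For a polynomial $u$ of degree at most $R$, define

$$
\theta_u=\sum_{j,m}p_0(j\mid m)\,E[Y_j\,u(\ell_m)] .
$$

Each power $\ell_m^r$ is the conditional mean of $\prod_{i\le r}H^+_{m,V_i}$ given $T$. By Step 1, $\theta_u$ is regular. Since $0\le\sum_jp_0(j\mid m)Y_j\le1$,

$$
|\theta-\theta_u|\le\sum_mE\big|u(\ell_m)-I(M_1(0)=m)\big| .
$$

For $u(t)=t$, the right side is at most $\sqrt{k\kappa}$.

For $R\ge3$, take $u(t)=3t^2-2t^3$. Then

$$
u(t)=t^2(3-2t),\qquad 1-u(t)=(1-t)^2(1+2t).
$$

The vector $\ell$ is uniformly bounded near $\beta^*$, so the right side is now at most $C\kappa$.

In both cases $\theta_u=\theta^*$ at $\mathsf M^*$. Consequently

$$
|\theta-\theta^*|\le C\|\beta-\beta^*\|^{\gamma},\qquad \gamma=\tfrac12\ \text{ if }R=2,\qquad \gamma=1\ \text{ if }R\ge3 .
$$

Because $\theta\in[0,1]$, this holds throughout $\mathcal M_k$ after enlarging $C$. The expected length of $C_n$ is therefore at most

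$$
C\,E\big(\epsilon_n+\|\hat\beta-\beta^*\|_\infty\big)^\gamma=O(n^{-\gamma/2}).
$$

For $R=1$, the length is at most one.

**Step 3: the lower bound for two measurements.** Choose $j_0$ and control states $m,\tilde m$ with $p_0(j_0\mid m)\ne p_0(j_0\mid\tilde m)$. Choose any treated state $m'$. Write $x=x_m$ and $\tilde x=x_{\tilde m}$. With $g$ as in Section S.4, the laws $\lambda_\pm=(1\pm g)\lambda$ average to $\lambda$ and have distinct means $\bar y_\pm$.

By Assumptions 3.2 and 4.1(1), we can split four groups from the witness cells $(m,m')$ and $(\tilde m,m')$. Index them by $(m,\pm)$ and $(\tilde m,\pm)$. Each has the same probability $w>0$, and in each $Y_{j_0}$ has law $\lambda_\pm$. Every other potential outcome keeps its true law given the witness cell. By Fact 2, this representation changes neither the data law nor $\theta$.

For small $\epsilon>0$, define the positive vectors

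$$
x_\pm=x\cos\epsilon\pm\tilde x\sin\epsilon,\qquad \tilde x_\pm=\tilde x\cos\epsilon\mp x\sin\epsilon .
$$

Modify the four groups as follows.

- Group $(m,\pm)$ gets probability $w(1\pm\sin2\epsilon)$ and $\eta=x_\pm/\mathbf 1^\top x_\pm$.
- Group $(\tilde m,\pm)$ gets probability $w(1\mp\sin2\epsilon)$ and $\eta=\tilde x_\pm/\mathbf 1^\top\tilde x_\pm$.

The witness cells keep their probabilities, so the new model lies in $\mathcal M_k$. The groups contribute $wx_\pm x_\pm^\top$ and $w\tilde x_\pm\tilde x_\pm^\top$ to the law of $(V_1,V_2)$.

Summing over the two control states gives

$$
x_\pm x_\pm^\top+\tilde x_\pm\tilde x_\pm^\top=xx^\top+\tilde x\tilde x^\top .
$$

Hence the law of $(V_1,V_2,M_1(1),Y_{j_0})$ is unchanged.

Summing over the two signs gives

$$
x_+x_+^\top+x_-x_-^\top=2xx^\top+2\sin^2\!\epsilon\,(\tilde x\tilde x^\top-xx^\top),
$$

and likewise with $x$ and $\tilde x$ exchanged. Both vectors are strictly positive. So for every $(j,a)\ne(j_0,1)$, the law of $(V_1,V_2,M_1(a),Y(j,a))$ changes by a density factor that is uniformly $1+O(\epsilon^2)$. By (S.2), the same holds for the law of one observation, even with $M_1$ included.

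Meanwhile, $\theta$ changes by

$$
w\sin(2\epsilon)\,(\bar y_+-\bar y_-)\,\{p_0(j_0\mid m)-p_0(j_0\mid\tilde m)\}, \tag{S.4}
$$

which has exact order $\epsilon$.

We finish with the usual two-point argument (see Low, 1997). The chi-square divergence between the $n$-sample laws is at most $(1+C\epsilon^4)^n-1$. Take $\epsilon=cn^{-1/4}$, with $c$ small enough that their total variation distance is at most $(1-2\alpha)/2$. Under $\mathsf M^*$, any uniformly valid interval then contains both values of $\theta$ with probability at least $(1-2\alpha)/2$. Its expected length is at least a constant times $n^{-1/4}$.

**Step 4: the other lower bounds.** For $R\ge3$, change the four group probabilities as in Step 3, but leave $\eta$ unchanged. The likelihood ratio is $1+O(\epsilon)$, and (S.4) still holds. Taking $\epsilon=cn^{-1/2}$ gives the lower bound.

For $R=1$, Corollary 3.2 and Theorem 3.1 give two compatible models with different values of $\theta$. Both lie in $\mathcal M_k$. Any uniformly valid interval contains both values with probability at least $1-2\alpha$. $\square$
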